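# How Many Code Variants Does a Generalized Matrix Chain Need for a Near-Optimal FLOP Count?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When matrix sizes are unknown at compile-time, a code generator can emit several variants of a matrix chain and choose among them at run-time. López, Karlsson, and Bientinesi showed that $d+1$ variants keep a generalized matrix chain within a constant factor of the optimal number of floating-point operations (FLOPs), where $d$ counts the matrices not forced to be square. They add further variants empirically. We determine, in their FLOP model, how much any such expansion can achieve. For chains of at most $n$ matrices, $d\ge1$, and $0\le\varepsilon\le1$, the worst-case number of variants needed for a factor $1+\varepsilon$ is
$$\Big(\Theta\big(\min\{\varepsilon^{-1/2},(n/d)^{2/3}\}\big)\Big)^d,$$
with absolute constants. Consequently, over chains of unrestricted length, the best relative excess that $K\ge d+1$ variants can guarantee is $\Theta(K^{-2/d})$. The lower bound uses only positive-definite solves, triangular solves, and general matrices. For standard chains ($d=n$), we also locate the base of the exponential growth in $n$: as $\varepsilon\to0$, it is $4-(16\pi^2\gamma^2+o(1))/\ln^2(1/\varepsilon)$, where $\gamma\approx0.3962$ is the Lyapunov exponent of the Stern sequence.

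## I. Introduction

The cheapest way to evaluate a product of matrices depends on their sizes, which a compiler often does not know. Multi-versioning addresses this by compiling several evaluation orders, called *variants*, together with a dispatch function. Each additional variant enlarges the program and slows the dispatch, so it matters how much performance a given number of variants can buy.

López, Karlsson, and Bientinesi [1] developed such a generator for *generalized matrix chains* (GMCs). The operands of a GMC may be symmetric, triangular, transposed, or inverted, and this information is the *shape* of the chain. The generator builds one variant per parenthesization. Let $\mathcal A$ be the set of these variants, and let $T(V,\boldsymbol q)$ be the FLOP count of $V$ on sizes $\boldsymbol q=(q_0,\dots,q_n)$. The *total penalty* of $\mathcal Z\subseteq\mathcal A$ is
$$P(\mathcal Z)=\sup_{\boldsymbol q}\ \frac{\min_{V\in\mathcal Z}T(V,\boldsymbol q)}{\min_{V\in\mathcal A}T(V,\boldsymbol q)}-1 .$$

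Call a matrix *rectangular* if the shape does not force it to be square. A shape with $d\ge1$ rectangular matrices has $d+1$ independent sizes, and it admits a set of at most $d+1$ variants with total penalty at most $15$ [1, Lemma 2 and Theorems 1–2]. The generator then enlarges this set greedily. The expansion works well in experiments, but has no proven rate of improvement. We study the best rate that any selection procedure can have.

**Definition 1.** For $1\le d\le n$ and $\varepsilon\ge0$, let $K(n,d,\varepsilon)$ be the least $K$ such that every shape with at most $n$ matrices, exactly $d$ of them rectangular, has a set of at most $K$ variants with total penalty at most $\varepsilon$.

A small example shows why matrix features matter. Consider $S_1^{-1}\cdots S_k^{-1}G$, where the $S_i$ are positive-definite of order $y$ and $G$ is $y\times ty$. Solving $k$ systems costs $(k/3+2kt)y^3$. Multiplying the $S_i$ first destroys symmetry but leaves only one system, and costs $(2k-4/3+2t)y^3$. The break-even value of $t$ depends on $k$. By inserting triangular solves at suitable places, we obtain one chain with many well-separated break-even points.

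Our contributions, all in the FLOP model of [1], are the following.

- For $0\le\varepsilon\le1$ and $\Lambda=\min\{\varepsilon^{-1/2},(n/d)^{2/3}\}$, with $0^{-1/2}=\infty$, we prove (Theorems 1 and 2)
$$(\Lambda/2000)^d\le K(n,d,\varepsilon)\le(448\Lambda)^d .$$
In particular, with only two independent sizes, exact optimality takes $\Theta(n^{2/3})$ variants in the worst case.
- Over chains of unrestricted length, the best total penalty that $K\ge d+1$ variants can guarantee is $\Theta(K^{-2/d})$, uniformly in $K$ and $d$ (Corollary 1).
- For standard chains, the bounds above leave the base of the exponential open. We determine its distance from $4$ asymptotically as $\varepsilon\to0$, including the constant (Theorem 3).

*Organization of the paper.* Section II reviews earlier work. Section III states the cost model and derives a normal form for variants. Sections IV and V prove the upper and lower bounds. Section VI treats standard chains, with one counting argument deferred to the Appendix. Section VII concludes.

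## II. Related Work

For standard chains with known sizes, Chandra [3] showed that fanning out from the smallest size costs less than twice the optimum. Chin [4] improved this using a test on reciprocal sizes, and Hu and Shing [5] studied the problem through polygon triangulations. GMCs with known sizes were introduced by Barthels et al. [6].

The closest works are [1] and its predecessor [2]. The latter shows that a standard chain needs every parenthesization for penalty zero, whereas $n+1$ suffice for penalty at most one. Neither determines the number needed for a small positive penalty. The instances in our Lemma 5 follow the idea in [2] of forcing a parenthesization through Chin's test. We need in addition a cost gap that grows with the distance from that parenthesization.

Sets of variants are approximation sets in the sense of multi-parametric optimization [7], where exponential growth in the number of parameters is known to occur [8]. Those results do not say which cost functions a matrix chain can produce. Our two exponents have classical sources. The exponent $1/2$ comes from approximating convex sets and functions [9], [10]. The exponent $2/3$ comes from Jarník's convex lattice polygons [11], whose counting argument and construction we both use. What we add is a reduction of arbitrary GMCs to one-parameter problems, and a realization of Jarník's polygons by kernel costs.

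The vertex labels in Section VI form a diagonal of a Conway–Coxeter frieze [12]. Their largest possible values are Fibonacci numbers [13]. We instead count triangulations whose labels stay small, through a recursion resembling the one for binary trees of bounded height [14]. The constant $\gamma$ and its integral representations are taken from [15].

## III. Variants and Their Costs

### A. Kernel costs

Write a shape with $d\ge1$ rectangular matrices as
$$R_0\,G_1\,R_1\,G_2\cdots G_d\,R_d .$$
The $G_j$ are the rectangular matrices. Each *run* $R_j$ consists of $r_j\ge0$ square matrices of a common order $y_j$. An operand, whether an input or an intermediate result, is a *panel* if it contains some $G_j$, and is *square* otherwise. An *association* combines two adjacent operands.

As in [1, Section V], transpositions are free and lower-order terms are dropped. Costs are then homogeneous cubic polynomials, so by scaling and continuity we may allow positive real sizes.

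For a square operand $X$, define its *weight* $w(X)$ to be $1$ if $X$ is triangular and $2$ otherwise. Let $f(X)$ be $2/3$ if $X$ is general and inverted, $1/3$ if it is symmetric and inverted, and $0$ otherwise. We use the following properties, which are read from Section IV and Table I of [1].

- **(C1)** The features of an operand, including a pending inversion, depend only on its own subexpression. Panels are general and not inverted.
- **(C2)** Associating an $a\times b$ panel with a $b\times c$ panel costs $2abc$. Associating a square operand $X$ of order $y$ with a panel whose other size is $p$ costs $f(X)y^3+w(X)y^2p$, on either side.
- **(C3)** Associating square operands $X,Y$ of order $y$ costs $\kappa y^3$, where $3\kappa\in\{1,\dots,8\}$. If at most one of them is triangular then $\kappa\ge1$, and if neither is then $\kappa\ge2$. In particular, $\kappa\ge f(X)+f(Y)+1/3$.
- **(C4)** If $X$ and $Y$ are both inverted and at most one is triangular, they are multiplied and the inversion is propagated. The result is general and inverted, and $\kappa=w(X)+w(Y)-2$.

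### B. Standard chains as triangulations

A parenthesization of a standard chain is a triangulation of the polygon with vertices $0,\dots,n$. The subproduct of matrices $i+1,\dots,j$ corresponds to the edge $ij$, and a triangle $abc$ costs $2q_aq_bq_c$. In the *fan* $E^m$, every triangle contains $m$.

Fix $m$, normalize $q_m=1$, and put $x_v=1-1/q_v$. Write a triangle avoiding $m$ as $abc$, where $ac$ is the side facing $m$, and call $b$ its *tip*. Every triangulation $\tau$ satisfies
$$T(\tau,\boldsymbol q)-T(E^m,\boldsymbol q)=2\sum_{abc\in\tau\text{ avoiding }m}q_aq_bq_c\,(x_a+x_c-x_b).\tag{1}$$
Indeed, flipping the sides $ac$ in order of distance from $m$ turns $\tau$ into $E^m$. Each flip lowers the cost by $2(q_aq_bq_c+q_aq_c-q_aq_b-q_bq_c)$, which is the corresponding term of (1).

### C. Skeletons and plans

A *skeleton* is a parenthesization $\tau$ of $G_1\cdots G_d$, viewed as a triangulation on $0,\dots,d$ with cost $T(\tau,\boldsymbol y)$. For $d=1$ it is a single edge of cost zero.

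A *plan* for a run divides it into consecutive *segments* and parenthesizes each segment. Let $A$ be the sum of $\kappa$ over the associations inside segments, plus the sum of $f$ over the results of the segments. Let $B$ be the sum of $w$ over those results. By (C2), applying the plan to a panel whose other size is $ty$ costs $(A+Bt)y^3$. Put
$$H(t)=\min_{\text{plans}}\,(A+Bt).$$
An empty run has $A=B=0$.

**Lemma 1.**
(a) *Every variant $V$ has a skeleton $\tau$ and plans $(A_j,B_j)$ such that, for all sizes,*
$$T(V,\boldsymbol y)\ge T(\tau,\boldsymbol y)+\sum_{j=0}^d\big(A_jy_j^3+B_jy_j^2p_j\big),\tag{2}$$
*where $p_j$ is the smallest size of a neighbor of $j$ in $\tau$.*

(b) *Given a skeleton, a neighbor $\pi(j)$ of each $j$, and a plan for each run, some variant has cost equal to the right side of (2) with $p_j=y_{\pi(j)}$.*

*Proof.* (a) In the expression tree of $V$, the maximal subtrees without a rectangular leaf divide the runs into segments. This defines the plans. Deleting these subtrees and suppressing their parents leaves a skeleton $\tau$, whose triangles are the associations of two panels in $V$. Each panel of $V$ has size $y_i\times y_j$ for an edge $ij$ of $\tau$. A segment of $R_j$ is therefore associated with a panel whose other size is at least $p_j$. Now apply (C2).

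(b) Evaluate $\tau$. When the panel for the edge $\{j,\pi(j)\}$ becomes available, apply the segments of $R_j$ to it one at a time, on the side of $j$, starting with the nearest. This puts each run in its correct position in the chain and has the stated cost. ∎

## IV. Selecting Few Variants

Lemma 1 leaves one real parameter per run. We first show that a run needs few plans, however long it is.

**Lemma 2.** *For a run of $r$ matrices and $0\le\varepsilon\le1$, the range $t>0$ can be partitioned into at most*
$$\min\{14\varepsilon^{-1/2},\ 8(r+1)^{2/3}\}$$
*intervals, on each of which a single plan satisfies $A+Bt\le(1+\varepsilon)H(t)$.*

*Proof.* Assume $r\ge1$. For the first bound, let $\varepsilon>0$ and choose an optimal plan $(A(t),B(t))$ for each $t$. Optimality at $t$ gives
$$0\le A(t)+B(t)t'-H(t')\le\big(B(t)-B(t')\big)(t'-t).\tag{3}$$
In particular, $B(t)$ is nonincreasing.

**Case I: $t<1/9$.** Splitting a segment at its last association lowers $A$ by at least $1/3$, by (C3), and raises $B$ by at most $3$. Hence the plan whose segments are single matrices is optimal throughout this range.

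**Case II: $t>6$.** Merging three consecutive segments raises $A$ by at most $2\cdot\frac83+\frac23=6$ and lowers $B$ by at least $1$. An optimal plan therefore has at most two segments, and $B(t)\in\{1,2,3,4\}$. By (3), four intervals suffice.

**Case III: $1/9\le t\le6$.** Put $h=H(1/9)$. Then $H(t)\ge h$ and $B(t)\le B(1/9)\le9h$. The function $\psi(t)=t-B(t)/h$ is increasing, with values in $[-9,6]$. Divide $[-9,6]$ into $\lceil7.5/\sqrt\varepsilon\rceil$ intervals of length at most $2\sqrt\varepsilon$, and take their preimages. For $t,t'$ in the same preimage,
$$|t-t'|+|B(t)-B(t')|/h\le2\sqrt\varepsilon .$$
The right side of (3) is then at most $\varepsilon h$, so one plan serves the whole preimage.

The three cases use at most $7.5/\sqrt\varepsilon+6\le14/\sqrt\varepsilon$ intervals.

For the second bound, we count the linear pieces of $H$. At each breakpoint, the change $(3\Delta A,-\Delta B)$ is a vector of positive integers. These vectors are distinct, since each determines its breakpoint. All plans have $3A\le8r$ and $B\le2r$, so the coordinates of all these vectors sum to at most $10r$. At most $z^2/2$ of the vectors have coordinate sum at most $z$, and at most $10r/z$ have a larger sum. With $z=(10r)^{1/3}$, there are at most $1+7r^{2/3}$ pieces. ∎

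Choosing the plans independently would give $d+1$ factors in the count. The next proof saves one of them.

**Theorem 1.** *For $1\le d\le n$ and $0\le\varepsilon\le1$, we have $K(n,d,\varepsilon)\le(448\Lambda)^d$.*

*Proof.* Fix a shape, and let $H_j$ be the function $H$ of $R_j$. By Lemma 1, the optimal cost on any instance is
$$T(\tau,\boldsymbol y)+\sum_jy_j^3H_j(t_j),\qquad t_j=y_{\pi(j)}/y_j,$$
for some skeleton $\tau$, where $\pi(j)$ is the neighbor of $j$ of smallest size. Break ties by index. The first vertex $m$ in this order satisfies $\pi(\pi(m))=m$, so $\pi$ has a cycle of length two.

There are at most $4^{d-1}$ skeletons. Each has $2d-1$ edges and hence average degree below $4$, so it admits at most $4^{d+1}$ maps $\pi$. This gives at most $16^d$ pairs $(\tau,\pi)$.

Fix such a pair and a two-cycle $\{m,m'\}$ of $\pi$. Let $J_j$ be the number of intervals that Lemma 2 gives for $R_j$. Since $t_{m'}=1/t_m$, the intervals containing $t_m$ and $t_{m'}$ occur in at most $J_m+J_{m'}$ combinations. The number of combinations for all runs is thus at most
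$$(J_m+J_{m'})\prod_{j\ne m,m'}J_j .$$

This is at most $2(14/\sqrt\varepsilon)^d$. It is also at most $2\cdot8^d(\nu_1\cdots\nu_d)^{2/3}$, where the $\nu_i$ are $r_m+r_{m'}+2$ and the remaining numbers $r_j+1$. Their sum is at most $n+1\le2n$, so the second bound is at most $2\big(13(n/d)^{2/3}\big)^d$.

For each pair and each combination, select the variant given by Lemma 1(b). The resulting set has total penalty at most $\varepsilon$ and size at most $16^d\cdot2(14\Lambda)^d\le(448\Lambda)^d$. ∎

## V. Chains That Need Many Variants

We now construct a run with as many breakpoints as Lemma 2 allows, up to a constant factor. Let $I=[13/15,\,8/9]$.

**Lemma 3.** *For every integer $Q\ge2$, there is a run of fewer than $10Q^3$ matrices, each inverted and either positive-definite or lower-triangular, with these properties.*

1. *$H(t)\le35Q^3/3$ on $I$.*
2. *The breakpoints $\theta_1<\dots<\theta_M$ of $H$ in the interior of $I$ number $M\ge Q^2/2$ and are at least $1/(192Q^2)$ apart.*
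3. *At each of them, the slope of $H$ drops by more than $4Q$.*

*Proof.* **Step 1: A convex lattice path.** The number $M$ of coprime pairs $(\alpha,\beta)\in\{1,\dots,Q\}^2$ is at least $Q^2(1-\sum_{p\text{ prime}}p^{-2})\ge Q^2/2$. For each pair, take the largest integer multiple of $\alpha(2,5)+\beta(1,3)$ whose second coordinate is at most $8Q$. This gives vectors $(a_h,b_h)$ with $4Q<b_h\le8Q$ and distinct slopes $b_h/a_h\in(5/2,3)$. Number them by increasing slope.

Starting at the origin, follow the vector $(5,10)$ and then these $M$ vectors. The path is the graph of a convex function $\omega$ with slopes in $[2,3]$. Let $5=i_0<i_1<\dots<i_M$ be the abscissas at which the successive vectors end. Each $\omega(i_h)$ is an integer.

**Step 2: The run.** Put $W_i=\lceil\omega(i)\rceil$, so that $W_i-W_{i-1}\in\{2,3\}$. Take inverted positive-definite matrices $S_0^{-1},\dots,S_{i_M}^{-1}$. Insert an inverted lower-triangular matrix between $S_{i-1}^{-1}$ and $S_i^{-1}$ exactly when $W_i-W_{i-1}=3$.

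The matrices from $S_i^{-1}$ to $S_j^{-1}$ have total weight $W_j-W_i+2$. The whole run has weight at most $8Q^3+12<10Q^3$, which bounds its length. For $t\le1$, the plan with single-matrix segments costs at most $7/6$ times this weight. This proves property 1. We measure the *saving* of other plans against this one.

**Step 3: The saving of a segment.** Call a segment *long* if it has at least two matrices. Suppose a long segment has total weight $v$ and its positive-definite matrices are $S_i,\dots,S_j$. No two triangular matrices are adjacent, so (C4) applies to all its associations. Their coefficients $\kappa$ sum to $v-2$, whatever the parenthesization. The segment therefore contributes $v-2+\frac23+2t$ in place of $\frac{j-i+1}3+vt$, and it saves
$$\frac{j-i-1}{3}-(1-t)(v-2).\tag{4}$$

Fix $t\in I$ and put
$$u=\frac1{3(1-t)}\in[5/2,3],\qquad\Gamma(x)=ux-\omega(x),\qquad e_i=W_i-\omega(i)\in[0,1).$$
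Since $v-2\ge W_j-W_i$, the saving (4), in units of $1-t$, is at most
$$\Gamma(j)-\Gamma(i)+e_i-u.\tag{5}$$

**Step 4: The best plan.** The function $\Gamma$ is concave, with $\Gamma(0)=0$. Its maximum $\Gamma^*$ satisfies $\Gamma^*\ge\Gamma(5)=5u-10\ge u$. We claim that no plan saves more than $\Gamma^*-u$ units.

- With no long segment, the saving is $0\le\Gamma^*-u$.
- With one long segment, the claim follows from (5) if $\Gamma(i)\ge e_i$. Otherwise $i>5$ and $\Gamma(i)<1<\Gamma(5)$. Concavity then gives $\Gamma(j)\le\Gamma(i)$, so (5) is at most $1-u\le\Gamma^*-u$.
- With two or more long segments, the increments of $\Gamma$ over their disjoint index ranges sum to at most $\Gamma^*$. The saving is at most $\Gamma^*+2(1-u)\le\Gamma^*-u$.

The maximum $\Gamma^*$ is attained at some $i_h$. The single long segment from $S_0^{-1}$ to $S_{i_h}^{-1}$ then saves exactly $\Gamma^*-u$ units. Hence, on $I$, the function $H$ equals an affine function minus
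$$\max_{0\le h\le M}\Big(\frac{i_h-1}3-(1-t)\,\omega(i_h)\Big).$$
Its breakpoints are $\theta_h=1-a_h/(3b_h)$, and the slope drops by $b_h$ at $\theta_h$. Distinct breakpoints differ by at least $1/(3b_hb_{h'})\ge1/(192Q^2)$. ∎

We combine $d$ copies of this run, with sizes chosen so that the copies cannot help one another.

**Theorem 2.** *For $1\le d\le n$ and $0\le\varepsilon\le1$, we have $K(n,d,\varepsilon)\ge(\Lambda/2000)^d$.*

*Proof.* Let $Q_*=\min\{(1000\varepsilon)^{-1/4},(n/(10d))^{1/3}\}$, so that $Q_*^2\ge\Lambda/32$. If $Q_*<2$, the claim is trivial. Otherwise put $Q=\lfloor Q_*\rfloor\ge2Q_*/3$.

Give each of $R_0,\dots,R_{d-1}$ the shape of the run in Lemma 3, and leave $R_d$ empty. The chain has at most $10Q^3d\le n$ matrices. For each $\boldsymbol h\in\{1,\dots,M\}^d$, consider the instance
$$y_d=1,\qquad y_j=1/\theta_{h_j}\quad(0\le j<d).$$

For $j<d$, the numbers $x_j=1-\theta_{h_j}$ lie in $[1/9,2/15]$. Every term in (1), taken with $m=d$, is therefore positive, and the fan $E^d$ is a cheapest skeleton. By Lemma 1(b), the optimal cost is at most
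$$U=T(E^d,\boldsymbol y)+\sum_{j<d}y_j^3H(\theta_{h_j})\le\Big(\frac{15}{13}\Big)^3d\Big(2+\frac{35}3Q^3\Big)\le19Q^3d .$$

Fix a variant $V$, with plans $(A_j,B_j)$ as in Lemma 1(a), and put $D_j(t)=A_j+B_jt-H(t)\ge0$. All sizes are at least $1$, so (2) gives
$$T(V,\boldsymbol y)-U\ge\sum_{j<d}D_j(\theta_{h_j}).$$

Let $c_j$ minimize $D_j(\theta_c)$ over $c\in\{1,\dots,M\}$. This index depends only on $V$. Moving away from $\theta_{c_j}$ in either direction, $D_j$ does not decrease up to the next breakpoint. After that it grows at a rate of at least $4Q$. By the spacing of the breakpoints,
$$D_j(\theta_h)\ge\frac{|h-c_j|-1}{48Q}\qquad(1\le h\le M).$$

Suppose $V$ is within a factor $1+\varepsilon$ of optimal on instance $\boldsymbol h$. Then
$$\frac{\|\boldsymbol h-\boldsymbol c\|_1-d}{48Q}\le\varepsilon U\le\frac{19d}{1000Q},$$
so $\|\boldsymbol h-\boldsymbol c\|_1\le2d$. The number of such $\boldsymbol h$ is at most $\sum_{\boldsymbol z\in\mathbb Z^d}2^{2d-\|\boldsymbol z\|_1}=12^d$. Serving all $M^d$ instances therefore takes at least
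$$(M/12)^d\ge(Q^2/24)^d\ge(\Lambda/2000)^d$$
variants. ∎

Within each of these instances, all sizes lie within a factor $15/13$ of one another. The lower bound thus needs no extreme aspect ratios. We can now state the trade-off in terms of a budget of variants.

**Corollary 1.** *Let $d\ge1$ and $K\ge d+1$. The supremum of $\min_{|\mathcal Z|\le K}P(\mathcal Z)$ over shapes of any length with $d$ rectangular matrices is $\Theta(K^{-2/d})$, with absolute constants.*

*Proof.* For $\varepsilon=2001^{-2}K^{-2/d}$ and large $n$, Theorem 2 gives a shape that needs more than $K$ variants. Conversely, if $K\ge448^d$, Theorem 1 gives total penalty at most $448^2K^{-2/d}$. If $K<448^d$, the set of at most $d+1$ variants from [1] has total penalty at most $15\le15\cdot448^2K^{-2/d}$. ∎

In summary, no expansion procedure, greedy or otherwise, can reduce the worst-case penalty faster than $K^{-2/d}$, and this rate is attainable.

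## VI. Standard Chains

For $d=n$, Theorems 1 and 2 say little, since there are fewer than $4^n$ variants in all. We now determine how close the base is to $4$ for small $\varepsilon$. Write $K_n(\varepsilon)=K(n,n,\varepsilon)$. In this section all costs are halved, so a triangle costs $q_aq_bq_c$.

Given a triangulation and a vertex $m$, define the *labels from $m$* as follows. Each neighbor of $m$ has label $1$. The tip of a triangle $abc$ avoiding $m$ has label $\ell_b=\ell_a+\ell_c$. Let $N_k(n)$ be the number of triangulations on $0,\dots,n$ whose labels from $0$ are all at most $k$. The next two lemmas bound $K_n$ on both sides by these numbers.

**Lemma 4.** *For every integer $k\ge1$, we have $K_n(1/k)\le(n+1)N_k(n)$.*

*Proof.* Given an instance, multiply a smallest size $q_m$ by $k/(k+1)$, and let $\tau$ be optimal for the modified instance. Every cost changes by a factor in $[k/(k+1),1]$, so $\tau$ is within a factor $1+1/k$ of optimal on the original instance. It suffices to show that its labels from $m$ are at most $k$.

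Normalize the modified instance to $q_m=1$, and put $\theta=1/(k+1)$. Then $x_v\ge\theta$ for all $v\ne m$. We prove $x_v\ge\theta\ell_v$, which suffices because $x_v<1$. This holds for the neighbors of $m$. We proceed in the order in which labels are assigned.

Let $b$ be the tip of $abc$. Let $\Pi$ be the polygon formed by the strip of triangles leading from $abc$ to the first triangle containing $m$. The restriction of $\tau$ to $\Pi$ is optimal for $\Pi$. Hence the difference $D$ between its cost and that of the fan of $\Pi$ from $m$ is at most $0$.

As long as all sizes are at least $1$, $D$ is nondecreasing in $q_v$ for each vertex $v\ne m,b$ of $\Pi$. Indeed, each side $vv'$ of $\Pi$ with $v'\ne m$ contributes $q_{v'}$ to the derivative of the fan's cost. The triangle of the strip containing that side contributes at least $q_{v'}$ to the derivative of the strip's cost. The two sides at $v$ lie in different triangles of the strip, so no contribution is used twice.

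By the induction hypothesis, we may therefore lower each such $q_v$ until $x_v=\theta\ell_v$, keeping $D\le0$. Now apply (1) to $\Pi$. All terms vanish except the one for $abc$, which gives $\theta\ell_a+\theta\ell_c-x_b\le0$. ∎

**Lemma 5.** *If $\alpha=32k\varepsilon$ lies in $(0,1]$, then $K_n(\varepsilon)\ge N_k(n)\,(4e/\alpha)^{-\alpha n}$.*

*Proof.* Let $\tau$ be counted by $N_k(n)$, and put $\theta=1/(4k)$. Define an instance by $q_0=1$ and $x_v=\theta(2\ell_v-1)$ for $v\ne0$. All sizes lie in $[1,2)$. Let $\delta(\tau,\tau')$ be the number of diagonals of $\tau'$ not in $\tau$, which is a metric. We show by induction on $n$ that every triangulation $\tau'$ satisfies
$$T(\tau',\boldsymbol q)-T(\tau,\boldsymbol q)\ge\theta\,\delta(\tau,\tau').\tag{6}$$

If $\tau=E^0$, then $\tau'$ has $\delta(\tau,\tau')$ triangles avoiding $0$, and (6) follows from (1).

Otherwise $\tau$ has a triangle $abc$ avoiding $0$ with $a=b-1$ and $c=b+1$. It satisfies $x_b-x_a-x_c=\theta$, and hence also $q_b-q_a\ge\theta$. Let $a=v_0,v_1,\dots,v_s=c$ be the neighbors of $b$ in $\tau'$, in order. If $s=1$, put $\tau''=\tau'$. If $s\ge2$, form $\tau''$ by replacing the triangles at $b$ with $abc$ and $av_{i-1}v_i$ for $2\le i\le s$. This changes $s-1$ diagonals and lowers the cost by
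$$\begin{aligned}
&(q_b-q_a)\sum_{i=2}^sq_{v_{i-1}}q_{v_i}+q_aq_b(q_{v_1}-q_c)\\
&\quad\ge(q_b-q_a)(s-2+q_c)+q_aq_b(1-q_c)\\
&\quad=(s-2)(q_b-q_a)+q_aq_bq_c(x_b-x_a-x_c)\ \ge\ (s-1)\theta .
\end{aligned}$$
Both $\tau$ and $\tau''$ contain $abc$. Removing $b$ preserves the other labels, so the induction hypothesis and the triangle inequality give (6).

Thus $\tau$ is optimal on its instance, with cost below $8n$. Any $\tau'$ within a factor $1+\varepsilon$ of optimal has $\delta(\tau,\tau')\le8n\varepsilon/\theta=\alpha n$.

Now fix $\tau'$. After deleting $j$ of its diagonals, there are at most $4^j$ ways to complete the triangulation, since a polygon that needs $i$ diagonals has at most $4^i$ triangulations. The number of our instances that $\tau'$ serves is therefore at most
$$\sum_{j\le\alpha n}\binom nj4^j\le(4/\alpha)^{\alpha n}(1+\alpha)^n\le(4e/\alpha)^{\alpha n}.\qquad∎$$

It remains to estimate $N_k(n)$. Let $\mu$ be the probability measure on $[0,1]$ whose distribution function is Minkowski's question mark function. By [15, Eq. (2.4) and Theorem 2.1],
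$$\gamma:=\int\ln(1+t)\,d\mu(t)=-\frac12\int\ln t\,d\mu(t)=0.396212\ldots\tag{7}$$

**Lemma 6.** *The limit $\beta_k=\lim_{n\to\infty}N_k(n)^{1/n}$ exists, and $\beta_k=4-(16\pi^2\gamma^2+o(1))/\ln^2k$ as $k\to\infty$.*

The proof is in the Appendix.

**Theorem 3.** *As $\varepsilon\to0^+$, both $\liminf_{n\to\infty}K_n(\varepsilon)^{1/n}$ and $\limsup_{n\to\infty}K_n(\varepsilon)^{1/n}$ are*
$$4-\frac{16\pi^2\gamma^2+o(1)}{\ln^2(1/\varepsilon)},\qquad16\pi^2\gamma^2\approx24.79 .$$

*Proof.* Lemma 4 bounds the upper limit by $\beta_k$ with $k=\lceil1/\varepsilon\rceil$. For the lower limit, apply Lemma 5 with $k=\lfloor1/(\varepsilon\ln^3(1/\varepsilon))\rfloor$. Then $\alpha\le32/\ln^3(1/\varepsilon)$, so $(4e/\alpha)^{-\alpha}=1-o(1/\ln^2(1/\varepsilon))$. In both cases $\ln k\sim\ln(1/\varepsilon)$, and Lemma 6 completes the proof. ∎

## VII. Conclusions

We determined the worst-case trade-off between the number of variants and the total penalty for the generator of [1]. At a fixed positive penalty, the number of variants can be bounded in terms of the number of independent sizes alone. In a standard chain, each independent size costs a factor of at most $4$, however small the penalty. In a generalized chain, that factor can be of order $\varepsilon^{-1/2}$.

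The results concern FLOP counts and variants that fix the evaluation of the whole chain. They do not cover execution time or code that branches between kernel calls. The constants in Theorems 1 and 2 are far apart, and the hard chains are long, so the lower bound is consistent with the good performance measured in [1] for $n\le7$. Two questions remain: the exact base for standard chains at a fixed $\varepsilon$, and whether greedy expansion attains the rate of Corollary 1.

## Appendix: Proof of Lemma 6

**Step 1: A recursion.** Consider triangulated polygons built on a base edge with end labels $a,b\ge1$, with all new labels at most $k$. Let $U_k(a,b)$ be their generating polynomial, where $z$ marks the sides other than the base and a bare edge counts as $z$. Then
$$U_k(a,b)=\begin{cases}z&\text{if }a+b>k,\\ z+U_k(a,a+b)\,U_k(a+b,b)&\text{if }a+b\le k.\end{cases}$$
We call $(a,a+b)$ and $(a+b,b)$ the *children* of $(a,b)$.

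A triangulation counted by $N_k(n)$ is a sequence of such polygons on bases labeled $(1,1)$. Hence $\sum_{n\ge1}N_k(n)z^{n-1}=1/(1-U_k(1,1))$. Concatenation shows that the coefficients are supermultiplicative. By Fekete's lemma, $\beta_k$ exists and equals $1/z_k$, where $z_k$ is the positive solution of $U_k(1,1)=1$. It suffices to prove
$$z_k=\frac14+\frac{\pi^2\gamma^2+o(1)}{\ln^2k}.\tag{8}$$

Put $z=\frac14+\eta^2$ with $\eta>0$, and $v=U_k-\frac12$. For $a+b\le k$, the recursion becomes
$$v=\Psi(v',v''):=\eta^2+\tfrac12(v'+v'')+v'v'',$$
where $v',v''$ are the values at the children. The map $\Psi$ is nondecreasing in both arguments when they are at least $-1/2$.

**Step 2: A measure of depth.** Define
$$\Phi(a,b)=\frac1\gamma\int\ln\big(at+b(1-t)\big)\,d\mu(t).$$
We use two standard properties of $\mu$. It is symmetric under $t\mapsto1-t$, and it is the average of its images under $t\mapsto t'=t/(1+t)$ and $t\mapsto t''=1/(2-t)$.

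We have $\Phi\ge\Phi(1,1)=0$. Concavity of the logarithm, symmetry, and (7) give
$$\gamma^{-1}\ln(a+b)-2\le\Phi(a,b)\le\gamma^{-1}\ln(a+b).\tag{9}$$
At the two children, the argument of the logarithm is
$$(2-t)\big(at''+b(1-t'')\big)\quad\text{and}\quad(1+t)\big(at'+b(1-t')\big).$$
The average of $\Phi$ over the children is therefore $\Phi(a,b)+1$. Neither child has a smaller value than its parent, so their values are $\Phi(a,b)+1\pm\xi$ for some $|\xi|\le1$.

**Step 3: A comparison function.** Fix $c\in(1/2,2)$ with $c\ne1$, and $\delta\in(0,\pi/4)$. For $0<s\le(\pi-\delta)/(c\eta)$, put
$$g(s)=-\eta\cot(c\eta s),\qquad\rho(s)=\eta/\sin(c\eta s).$$
Then $\rho^2=\eta^2+g^2$, $g'=c\rho^2$, and $(\ln\rho)'=cg$. Concavity of the sine gives $|g|\le\rho\le\pi/(cs\sin\delta)$. Hence, for $s\ge20$ and $0\le\sigma\le2$,
$$g(s-\sigma)=g(s)-c\sigma\rho(s)^2\big(1+O(1/s)\big),$$
with constants depending only on $c$ and $\delta$. Substituting into $\Psi$ gives
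$$\Psi\big(g(s-1-\xi),\,g(s-1+\xi)\big)-g(s)=\big(1-c+O(1/s)\big)\rho(s)^2.\tag{10}$$
Choose $s_0\ge20$, independent of $\eta$, so that (10) has the sign of $1-c$ for all $s\ge s_0$ in the range. Since $g(s)\ge-1/(cs)$, we also have $g(s)\ge-1/8$ for $s\ge s_0-2$.

In the remaining steps, $L=\gamma^{-1}\ln k$ and $k$ is large.

**Step 4: Lower bound on $z_k$.** Take $c>1$, and set
$$s(a,b)=L+s_0-\Phi(a,b),\qquad\eta=\frac{\pi-\delta}{c(L+s_0)}.$$
By (9), pairs with $a+b\le k$ have $s\ge s_0$, so their children have $s\ge s_0-2$. A child whose labels sum to more than $k$ has $v=\eta^2-1/4\le-1/8\le g(s)$.

Induction from these children toward $(1,1)$, using (10), gives $v\le g(s)$ throughout. In particular, $v(1,1)\le\eta\cot\delta<1/2$, and so $z_k>1/4+\eta^2$. Letting $k\to\infty$, and then $c\downarrow1$ and $\delta\downarrow0$, proves the lower bound in (8).

**Step 5: Upper bound on $z_k$.** Take $c<1$. The sequence $p_0=1/4$, $p_{j+1}=1/4+p_j^2$ increases to $1/2$. Fix $j$ with $p_j-1/2\ge-1/(2s_0)$. Passing to a child at most doubles the sum of the labels, so $U_k(a,b)\ge p_j$ whenever $2^j(a+b)\le k$. Set
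$$L'=L-2-\frac{j\ln2}{\gamma},\qquad s(a,b)=L'-\Phi(a,b),\qquad\eta=\frac{\pi-\delta}{cL'}.$$
By (9), $s\ge0$ implies $2^j(a+b)\le k$.

As $k\to\infty$, $g(s_0)$ tends to $-1/(cs_0)$. Thus pairs with $s_0-2\le s<s_0$ satisfy $v\ge-1/(2s_0)\ge g(s)$. Induction using (10) extends $v\ge g(s)$ to all pairs with $s\ge s_0$. Hence $v(1,1)\ge\eta\cot\delta$.

Now raise the label bound to $k'=2^hk$, where $h=\lceil2\tan\delta/\eta\rceil$, keeping $z$ fixed. A pair $h$ generations below $(1,1)$ has labels at most $2^h$, so it satisfies
$$U_{k'}(a,b)\ge U_{k'}(2^h,2^h)=U_k(1,1).$$
All earlier generations have label sums at most $k'$. Therefore $U_{k'}(1,1)-1/2$ is at least the $h$-th iterate of $v\mapsto v+v^2$, started at $\eta\cot\delta$. While $v\le1/2$, each iteration lowers $1/v$ by at least $2/3$. By the choice of $h$, the last iterate exceeds $1/2$, and so $z_{k'}<1/4+\eta^2$.

Finally, $k'\le k^{1+C\delta}$ for an absolute constant $C$ and all large $k$. Since $z_k$ is nonincreasing in $k$,
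$$\limsup_{k\to\infty}\,(z_k-\tfrac14)\ln^2k\le(1+C\delta)^2(\pi\gamma/c)^2 .$$
Letting $c\uparrow1$ and $\delta\downarrow0$ proves (8). ∎
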